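# A Degrees-of-Freedom Correction for Pareto Sets in Multiobjective Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

In a regression with $n$ observations and $q$ covariates, the optimal loss is estimated by dividing the residual sum of squares by $n-q$. We ask what replaces this correction when one model must serve $d\ge2$ independent data sources, so that the optimal loss becomes a Pareto set. Rescaling the sample objectives fails. We instead correct each coefficient of two determinantal polynomials and take their ratio. Let $m$ be the smallest sample size minus $q$. For fixed $d$, centered normal sources with arbitrary unknown positive definite covariance matrices, and $m$ above a constant depending on $d$, we recover the whole Pareto set with relative error of order $\sqrt{\log(2+\min\{q,m\})/m}$. This rate is minimax optimal, including the logarithm. In this model, the Pareto set can therefore be estimated uniformly consistently if and only if $m\to\infty$, however fast $q$ grows. We also obtain explicit finite-sample confidence regions in this model. The same estimator attains the same rate for non-normal sources satisfying a Hanson–Wright inequality, provided each sample size exceeds a large constant multiple of $q$.

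## 1 Introduction

We study the multiobjective least squares problem

$$\text{minimize}\quad f(x)=\big(\mathrm E[(Q_1x-R_1)^2],\dots,\mathrm E[(Q_dx-R_d)^2]\big)^\intercal\quad\text{s.t. } x\in\mathbb R^q, \tag{1}$$

where source $k$ supplies covariates $Q_k\in\mathbb R^{1\times q}$ and a response $R_k\in\mathbb R$. Put $p:=q+1$ and $\xi_k:=(Q_k,R_k)^\intercal\in\mathbb R^p$. Objective $k$ is determined by the unknown matrix

$$M_k:=\mathrm E[\xi_k\xi_k^\intercal]=\begin{bmatrix}H_k&V_k\\V_k^\intercal&C_k\end{bmatrix}.$$

We observe $n_k$ i.i.d. copies of $\xi_k$ and form $W_k:=\sum_{\ell=1}^{n_k}\xi_k^{(\ell)}\xi_k^{(\ell)\intercal}$. The efficient set $\mathcal E$ consists of the decisions whose images are nondominated, and the Pareto set is $\mathcal P:=f(\mathcal E)$.

Problem (1) is the motivating example of Liu, Hunter, Kong, and Pasupathy [9]. For fixed $q$, they derive central limit theorems for the plug-in estimators of $\mathcal E$ and $\mathcal P$, along with asymptotic confidence regions. Their "enough data" assumption includes $n_k>q$, which is needed for their estimators to exist. We ask how much more data is needed to learn $\mathcal P$.

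### 1.1 Degrees of freedom with multiple data sources

For a single normal source, the residual sum of squares divided by $n-q$ has relative error of order $(n-q)^{-1/2}$. In contrast, the minimax expected excess loss of a fitted model is $q/(n-q-1)$ times the optimal loss [12]. When $1\ll n-q\ll q$, we thus know accurately how well the best model performs, although we cannot find a good model.

With several sources, the $q$ fitted degrees of freedom are shared. The share borne by each source changes along the Pareto set and depends on the unknown matrices $H_k$. Section 5 shows that no rescaling of the sample objectives accounts for this.

### 1.2 Questions answered and overview of main results

Throughout, let

$$m:=\min_k n_k-q,\qquad L:=2+\min\{q,m\}.$$

For independent sources, we answer three questions.

(a) *What is the correction?* It is the explicit estimator (4), which has no tuning parameter.

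(b) *How accurately can $\mathcal P$ be estimated?* For centered normal sources, fixed $d$, and $m$ above a constant depending on $d$, the minimax relative error is of order $\sqrt{(\log L)/m}$ (Theorems 2 and 4). No bound on condition numbers, signal strength, or the differences between sources is imposed. The upper bound extends to sources satisfying a Hanson–Wright inequality when every $n_k\ge Cq$ (Theorem 3).

(c) *Can the uncertainty be quantified?* For centered normal sources and large enough $m$, Theorem 5 gives a confidence region for $\mathcal P$ that consists of Pareto sets and has rate-optimal diameter. It also gives a simultaneous band for any fixed linear functional along $\mathcal E$.

The proofs rest on two facts. First, the error over all scalarization weights is bounded, deterministically and without loss, by the errors in finitely many ratios of adjacent mixed discriminants (Lemma 3). Second, each ratio concentrates as though source $j$ had $n_j-\alpha_j$ degrees of freedom, where $\alpha$ is the index of the ratio (Lemma 5).

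### 1.3 Related literature

The closest work is [9]. It allows general random quadratics and dependent sources, but it fixes $q$, and its regions require the covariance of the estimated quadratic parameters to be known. Vogel [17] constructs non-asymptotic regions for general multiobjective programs from convergence conditions on the objectives. Liu and Molinari [8] use support functions for inference on a fairness–accuracy frontier. Fallah, Jordan, and Ulichney [7] give finite-sample bounds for fitted predictors along the two-group regression frontier, and Wegel et al. [19] estimate efficient points in high dimension under structure such as sparsity. The bounds in [7, 19] concern fitted models, which by Subsection 1.1 are inaccurate without further structure unless $n_k/q\to\infty$.

High-dimensional corrections are known for the Markowitz frontier [2, 6] and for the inverse of one sample covariance matrix [4]. These problems involve a single Hessian. For sums of sample covariance matrices, deterministic equivalents [1] describe the asymptotic bias under spectral bounds. We know of no earlier estimator of $\mathcal P$ whose error vanishes uniformly over weights and covariance matrices when $n_k/q$ stays bounded.

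Unbiased estimation of a covariance determinant goes back to [16]. Ratios of averaged adjugates and determinants appear in [5], where many independent batches are averaged. The polynomials we use also occur in finite free probability [11]. Lemma 3 applies a coupling of Lyons [10], and Lemma 4 is an instance of the Rayleigh inequality for stable polynomials [3, 18].

### 1.4 Remarks on standing assumptions

**Nondegeneracy.** Each $M_k$ is positive definite, $q\ge1$, and $d\ge2$.

**Independence.** The $d$ samples are mutually independent.

**Enough data.** We take $m\ge1$ unless stated otherwise. Distributional assumptions appear in the theorems.

**Relative error.** For nonempty $\mathcal A,\mathcal B\subset\mathbb R^d_+:=[0,\infty)^d$, we use

$$\operatorname{dist}(\mathcal A,\mathcal B):=\inf\{\eta\ge0: e^\eta\mathcal A\subset\mathcal B+\mathbb R^d_+,\ e^\eta\mathcal B\subset\mathcal A+\mathbb R^d_+\}.$$

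This is the two-sided form of multiplicative Pareto approximation [13]. It satisfies the triangle inequality and does not depend on the units of the objectives.

### 1.5 Notation, terminology, and useful results

We write $\preceq$ for the positive semidefinite order, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{L^r}$ for moment norms. The last coordinate vector of $\mathbb R^p$ is $\mathbf e$. Multi-indices have nonnegative integer entries, $e_k$ is the $k$th unit multi-index, and $(n)_\alpha:=\prod_k n_k!/(n_k-\alpha_k)!$.

For a finite list $A=(A_i)$ of positive semidefinite $p\times p$ matrices, define $c_\beta$ and $J_\alpha$ by

$$\det\Big(\sum_it_iA_i\Big)=\sum_{|\beta|=p}c_\beta(A)t^\beta,\qquad \operatorname{adj}\Big(\sum_it_iA_i\Big)=\sum_{|\alpha|=q}J_\alpha(A)t^\alpha.$$

Up to normalization, the $c_\beta$ are mixed discriminants. By the Cauchy–Binet formula, $c_\beta$ is nonnegative, nondecreasing in each $A_i$, homogeneous of degree $\beta_i$ in $A_i$, and affine along rank-one changes of $A_i$. If all $A_i$ are positive definite, then $c_\beta>0$ and $J_\alpha\succ0$. If we adjoin $A_0=aa^\intercal$ to the list, then $c_{(0,\beta)}=c_\beta$ and $c_{(1,\alpha)}=a^\intercal J_\alpha a$.

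For a matrix $Y$ of full column rank, its *volume distribution* selects a set $I$ of $\operatorname{rank}Y$ rows with probability proportional to $\det(Y_I)^2$.

**Theorem 1** (Lyons [10, Theorem 6.2], in coupling form). *If $Y'$ and $Y$ have full column rank and the column space of $Y'$ is contained in that of $Y$, their volume distributions have a coupling $(I',I)$ with $I'\subset I$.*

Call a polynomial *stable* if it is identically zero or has no zero whose coordinates all have positive imaginary part.

**Lemma 1** ([18, Section 2]). *If $B$ is real symmetric and all $B_i\succeq0$, then $\det(B+\sum_i t_iB_i)$ is stable. Differentiating, or setting a variable to zero, preserves stability.*

**Lemma 2** (Pinelis [14, Theorem 4.1]). *There is an absolute constant $C$ such that, for real martingale differences $X_i$ and $r\ge2$,*

$$\Big\|\sum_iX_i\Big\|_{L^r}\le C\sqrt r\,\Big\|\sum_i\mathrm E_{i-1}X_i^2\Big\|_{L^{r/2}}^{1/2}+Cr\big\|\max_i|X_i|\big\|_{L^r}.$$

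## 2 Estimators for the efficient and Pareto sets

### 2.1 Parameterization by weights

Let $\mathcal S:=\{s\in\mathbb R^d_+:\sum_ks_k=1\}$ and $M(s):=\sum_ks_kM_k$, with blocks $H(s),V(s),C(s)$. The function $s^\intercal f$ has minimizer $z_s=H(s)^{-1}V(s)$, and $\mathcal E=\{z_s:s\in\mathcal S\}$ [9]. Let $\phi(s):=s^\intercal f(z_s)>0$ be the *value function*. Block inversion gives, for $a=(b,u)\in\mathbb R^q\times\mathbb R$,

$$a^\intercal M(s)^{-1}a=b^\intercal H(s)^{-1}b+\frac{(u-b^\intercal z_s)^2}{\phi(s)},\qquad M(s)^{-1}\mathbf e=\frac{(-z_s,1)}{\phi(s)}. \tag{2}$$

The objectives are convex and coercive, so $\mathcal P+\mathbb R^d_+=f(\mathbb R^q)+\mathbb R^d_+$ is closed and convex. By separation,

$$\mathcal P+\mathbb R^d_+=\{y:s^\intercal y\ge\phi(s)\text{ for all }s\in\mathcal S\}. \tag{3}$$

Hence two instances of (1) satisfy $\operatorname{dist}(\mathcal P,\mathcal P')=\sup_s|\log(\phi(s)/\phi'(s))|$.

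### 2.2 The corrected estimators

We estimate $M(s)^{-1}$ by

$$\hat K(s):=\frac{\sum_{|\alpha|=q}J_\alpha(W)\,s^\alpha/(n)_\alpha}{\sum_{|\beta|=p}c_\beta(W)\,s^\beta/(n)_\beta}. \tag{4}$$

Mixed discriminants are multilinear and vanish when a rank-one argument is repeated. The numerator and denominator are therefore unbiased for $\operatorname{adj}M(s)$ and $\det M(s)$. Neither need concentrate, but we show that their ratio does in each fixed direction.

Following (2), define $\hat\phi$ and $\hat z_s$ by

$$\hat K(s)\mathbf e=(-\hat z_s,1)/\hat\phi(s).$$

Let $\hat{\mathcal P}$ be the set of nondominated points of $\{y:s^\intercal y\ge\hat\phi(s)\text{ for all }s\in\mathcal S\}$. By (3),

$$\operatorname{dist}(\hat{\mathcal P},\mathcal P)\le\operatorname{Err}:=\sup_{s\in\mathcal S}\Big|\log\frac{\hat\phi(s)}{\phi(s)}\Big|. \tag{5}$$

If some $W_k$ is singular, we set $\operatorname{Err}=\infty$. For normal data this has probability zero.

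**Remark 1.** For fixed $q$, we have $(n)_\alpha=\prod_kn_k^{\alpha_k}\,(1+O(1/m))$. So $\hat\phi$ and $\hat z_s$ agree with their plug-in counterparts to first order in the regime of [9].

## 3 Uniform error bounds

We first reduce (5) to finitely many ratios and split each ratio into single-source terms. We then bound these terms for normal and non-normal data, and finish with the lower bound.

### 3.1 Reduction to adjacent coefficients

For $a\ne0$, $|\alpha|=q$, and $k\in\{1,\dots,d\}$, put $\nu_j:=n_j-\alpha_j\ge m$ and

$$F_{\alpha,k}(a):=\log\frac{c_{\alpha+e_k}(W)}{\nu_k\,a^\intercal J_\alpha(W)a}-\log\frac{c_{\alpha+e_k}(M)}{a^\intercal J_\alpha(M)a}.$$

**Lemma 3** (transfer to all weights). *If all $W_k\succ0$, then for every $s\in\mathcal S$ and $a\neq 0$,*

$$\min_{\alpha,k}F_{\alpha,k}(a)\le\log\frac{a^\intercal M(s)^{-1}a}{a^\intercal\hat K(s)a}\le\max_{\alpha,k}F_{\alpha,k}(a).$$

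*In particular, $\operatorname{Err}\le\max_{\alpha,k}|F_{\alpha,k}(\mathbf e)|$.*

*Proof.* Stack the blocks $\sqrt{s_k}M_k^{1/2}$ into $Y\in\mathbb R^{dp\times p}$. Let the columns of $U$ be an orthonormal basis of $a^\perp$, so that $\det(U^\intercal BU)=a^\intercal\operatorname{adj}(B)a/\|a\|^2$ for all $B$. Couple the volume distributions of $YU$ and $Y$ by Theorem 1. Let $\boldsymbol\alpha$ and $\boldsymbol\beta$ count their selected rows in each block. Then $\boldsymbol\beta-\boldsymbol\alpha\in\{e_1,\dots,e_d\}$, and Cauchy–Binet gives

$$P\{\boldsymbol\alpha=\alpha\}=\frac{a^\intercal J_\alpha(M)a\;s^\alpha}{a^\intercal\operatorname{adj}(M(s))a},\qquad P\{\boldsymbol\beta=\beta\}=\frac{c_\beta(M)s^\beta}{\det M(s)}.$$

Set

$$u(\beta):=\frac{c_\beta(W)}{(n)_\beta c_\beta(M)},\qquad v(\alpha):=\frac{a^\intercal J_\alpha(W)a}{(n)_\alpha\,a^\intercal J_\alpha(M)a}.$$

The ratio in the lemma equals $\mathrm E u(\boldsymbol\beta)/\mathrm Ev(\boldsymbol\alpha)$, with expectations over the coupling only. Since $(n)_{\alpha+e_k}=\nu_k(n)_\alpha$, we have $u(\alpha+e_k)=e^{F_{\alpha,k}(a)}v(\alpha)$. The bounds follow. ∎

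### 3.2 Dependence on a single source

Fix an index $j$. When $c_\gamma(A)>0$, let $D_\gamma$ be the gradient of $\log c_\gamma$ with respect to $A_j$. Suppressing the other arguments, the properties in Subsection 1.5 give

$$c_\gamma(A_j+wxx^\intercal)=c_\gamma(A_j)(1+w\,x^\intercal D_\gamma x),\qquad D_\gamma\succeq0,\qquad\operatorname{tr}(D_\gamma A_j)=\gamma_j. \tag{6}$$

**Lemma 4** (ordered gradients). *Let $l\ne j$, and let $\gamma$ and $\gamma'=\gamma-e_j+e_l$ be multi-indices with $c_\gamma(A),c_{\gamma'}(A)>0$. Then $D_\gamma\succeq D_{\gamma'}$.*

*Proof.* Fix $x\in\mathbb R^p$. Apply $\prod_{i\ne j}\partial_{t_i}^{\gamma_i}/\gamma_i!$ to $\det(A_j+wxx^\intercal+\sum_{i\ne j}t_iA_i)$, and set $t_i=0$ for $i\ne j,l$. With $\tau=t_l$, Lemma 1 shows that the result,

$$P_0(\tau)+wP_1(\tau)=c_\gamma(1+wx^\intercal D_\gamma x)+(\gamma_l+1)c_{\gamma'}(1+wx^\intercal D_{\gamma'}x)\tau+O(\tau^2),$$

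is stable. It is not identically zero. Solving for $w$ shows that $\operatorname{Im}(P_0(\tau)\overline{P_1(\tau)})\ge0$ whenever $\operatorname{Im}\tau>0$. Letting $\tau\to0$ along the imaginary axis gives

$$0\le P_0'(0)P_1(0)-P_0(0)P_1'(0)=(\gamma_l+1)c_\gamma c_{\gamma'}\,x^\intercal(D_\gamma-D_{\gamma'})x.\qquad∎$$

Now fix $a,\alpha,k$, adjoin $A_0=aa^\intercal$, and define

$$\Phi(A_1,\dots,A_d):=\log\big(c_{(0,\alpha+e_k)}/c_{(1,\alpha)}\big)$$

on positive definite matrices. By homogeneity, $F_{\alpha,k}(a)=\Phi(W_1/\nu_1,\dots,W_d/\nu_d)-\Phi(M)$.

Hold all arguments except $A_j$ fixed, where $1\le j\le d$, and let $\gamma:=(0,\alpha+e_j)$. For $l\in\{0,k\}$, put

$$\psi_l(A_j):=\log\big(c_\gamma/c_{\gamma-e_j+e_l}\big).$$

Then $\Phi=\psi_0-\psi_k$. If $l=j$, then $\psi_l\equiv0$. Otherwise, Lemma 4 and homogeneity show that

$$\psi_l\text{ is nondecreasing,}\qquad\psi_l(tA_j)=\psi_l(A_j)+\log t. \tag{7}$$

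Replacing one argument at a time yields

$$F_{\alpha,k}(a)=\sum_{j=1}^d(G_{j,0}-G_{j,k}),\qquad G_{j,l}:=\psi_l(W_j/\nu_j)-\psi_l(M_j). \tag{8}$$

In the $j$th term, the fixed arguments are $W_i/\nu_i$ for $i<j$ and $M_i$ for $i>j$. They are independent of $W_j$.

### 3.3 Normal sources

**Lemma 5.** *Let $\xi_j\sim N(0,M_j)$, and let $\mu\ge2$ be an integer with $2\mu<\nu_j$. Conditionally on the sources $i<j$, the variable $G=G_{j,l}$ satisfies*

$$\log\mathrm Ee^{-\mu G}\le\frac{\mu^2+\mu}{\nu_j-2\mu},\qquad\log\mathrm Ee^{\mu G}\le\frac{3\mu^2+7\mu}{2(\nu_j-2\mu)}.$$

*Proof.* We may assume $l\ne j$. Write $\psi=\psi_l$ and $\gamma'=\gamma-e_j+e_l$. Extend sample $j$ to an infinite sequence, and let $W^{(N)}$ be the sum of its first $N$ outer products. For $N>n_j$, put $r:=N-1-\alpha_j\ge\nu_j$ and

$$\Delta_N:=\psi\big(W^{(N-1)}/r\big)-\psi\big(W^{(N)}/(r+1)\big).$$

By the strong law, $G=\sum_{N>n_j}\Delta_N$ almost surely.

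*Deleting one observation.* Condition on $W^{(N)},W^{(N+1)},\dots$, and choose $X\in\mathbb R^{N\times p}$ with $X^\intercal X=W^{(N)}$. By orthogonal invariance, $W^{(N-1)}$ is distributed as $X^\intercal(I-\omega\omega^\intercal)X$, where $\omega=g/\|g\|$ and $g\sim N(0,I_N)$. Evaluate the gradients at $W^{(N)}$ and set

$$\Gamma:=I-XD_\gamma X^\intercal,\qquad\rho:=X(D_\gamma-D_{\gamma'})X^\intercal.$$

For every unit vector $\omega$, (6) gives

$$\omega^\intercal\Gamma\omega=c_\gamma\big(X^\intercal(I-\omega\omega^\intercal)X\big)/c_\gamma(X^\intercal X)\ge0.$$

Thus $0\preceq\Gamma\preceq I$ and $\operatorname{tr}\Gamma=r$. By Lemma 4 and (6), $\rho\succeq0$ and $\operatorname{tr}\rho=1$. Applying (6) to both coefficients gives

$$e^{\Delta_N}\overset{d}{=}\frac{1+1/r}{1+T},\qquad T:=\frac{g^\intercal\rho g}{g^\intercal\Gamma g}.$$

*Moments of $T$.* Let $\mathrm E_u$ denote expectation under $g\sim N(0,(I+2u\Gamma)^{-1})$. For integers $i\ge1$,

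$$\mathrm ET^i=\frac1{(i-1)!}\int_0^\infty u^{i-1}\det(I+2u\Gamma)^{-1/2}\,\mathrm E_u[(g^\intercal\rho g)^i]\,du.$$

The constraints on $\Gamma$ imply $(1+2u)^r\le\det(I+2u\Gamma)\le e^{2ur}$. Under $\mathrm E_u$, the variable $g^\intercal\rho g$ is a convex combination of squares of centered normals with variances in $[e^{-2u},1]$. Its mean is therefore at least $e^{-2u}$, and by Jensen's inequality its $i$th moment is at most that of $\chi_1^2$. Hence

$$\mathrm ET\ge\frac1{r+2},\qquad\mathrm ET^i\le\mathrm E(\chi_1^2/\chi_r^2)^i,$$

with independent chi-square variables on the right. In particular,

$$\mathrm ET^2\le\frac3{(r-2)(r-4)},\qquad\mathrm E(1+T)^\mu\le\mathrm E\Big(1+\frac{\chi^2_1}{\chi^2_r}\Big)^\mu=\prod_{i=1}^\mu\Big(1+\frac1{r-2i}\Big).$$

*Summation.* Use the last bound, and then $(1+T)^{-\mu}\le1-\mu T+\mu(\mu+1)T^2/2$, to obtain

$$\log\mathrm Ee^{-\mu\Delta_N}\le\sum_{i=1}^\mu\Big(\frac1{r-2i}-\frac1r\Big)\le\frac{\mu^2+\mu}{r(r-2\mu)},$$

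$$\log\mathrm Ee^{\mu\Delta_N}\le\frac\mu r-\frac\mu{r+2}+\frac{3\mu(\mu+1)}{2(r-2)(r-4)}\le\frac{(3\mu^2+7\mu)/2}{(r-2)(r-4)}.$$

Both final denominators are at least $(r-2\mu)(r-2\mu+1)$. The reciprocals of this quantity sum over $r\ge\nu_j$ to $1/(\nu_j-2\mu)$. Iterated conditioning and Fatou's lemma finish the proof. ∎

For $\delta\in(0,1)$, define

$$\eta_\delta:=\sqrt{\frac{24d}{m}\Big((d-1)\log L+\log\frac{8d^2}\delta\Big)}. \tag{9}$$

**Theorem 2** (normal sources). *Let $\xi_k\sim N(0,M_k)$ for all $k$, and suppose $\eta_\delta\le1$. For any deterministic nonzero vectors $a_\alpha$,*

$$P\Big\{\max_{\alpha,k}|F_{\alpha,k}(a_\alpha)|>\eta_\delta\Big\}\le\delta.$$

*In particular, $\operatorname{dist}(\hat{\mathcal P},\mathcal P)\le\operatorname{Err}\le\eta_\delta$ with probability at least $1-\delta$.*

*Proof.* Write $F=F_{\alpha,k}(a_\alpha)$, $\nu=\nu(\alpha):=\min_j\nu_j$, and $\eta=\eta_\delta$. Apply Cauchy–Schwarz and Lemma 5 with $\mu=2\lambda$ to each term of (8), conditioning successively. For integers $0\le\lambda<\nu/4$, the case $\lambda=0$ being trivial,

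$$\log\mathrm Ee^{\pm\lambda F}\le5\lambda(\lambda+1)\sum_j\frac1{\nu_j-4\lambda}. \tag{10}$$

Take $\lambda_0=\eta\nu/(12d)\le\nu/24$ and $\lambda=\lfloor\lambda_0\rfloor$. Then

$$\log\mathrm Ee^{\pm\lambda F}-\lambda\eta\le\frac{6d}\nu(\lambda^2+\lambda-2\lambda\lambda_0)\le\frac{6d}\nu(\lambda_0-\lambda_0^2)=\frac\eta2-\frac{\eta^2\nu}{24d}.$$

With $y:=\eta^2m/(24d)\ge d$, Markov's inequality gives $P\{|F|>\eta\}\le4e^{-y\nu(\alpha)/m}$.

We sum over $\alpha$ in two ways. There are at most $(q+1)^{d-1}$ indices, so

$$\sum_\alpha e^{-y\nu(\alpha)/m}\le(q+1)^{d-1}e^{-y}.$$

Alternatively, suppose $im\le\nu(\alpha)<(i+1)m$ for an integer $i\ge1$. Then $q-\alpha_j<im$ for some $j$, and at most $d(im)^{d-1}$ indices have this property. Since $i\le e^{i-1}$ and $y\ge d$,

$$\sum_\alpha e^{-y\nu(\alpha)/m}\le dm^{d-1}\sum_{i\ge1}i^{d-1}e^{-yi}\le2dm^{d-1}e^{-y}.$$

Using the better of the two estimates, the union bound over $(\alpha,k)$ is at most $8d^2L^{d-1}e^{-y}=\delta$. Lemma 3 gives the last assertion. ∎

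### 3.4 Non-normal sources

Say that source $k$ satisfies $\mathrm{HW}(\kappa)$ if $\zeta=M_k^{-1/2}\xi_k$ obeys

$$\|\zeta^\intercal B\zeta-\operatorname{tr}B\|_{L^r}\le\kappa r\|B\|_F\quad\text{for all symmetric }B\text{ and all }r\ge1.$$

By the Hanson–Wright inequality [15], this holds for every affine image of a vector with independent standardized subgaussian coordinates, with $\kappa$ depending only on the subgaussian constant. It covers models with an intercept, and normal sources with arbitrary means such as those in the example of [9].

**Theorem 3** (non-normal sources). *For $\delta\in(0,1)$, there is $C=C(d,\kappa,\delta)$ with the following property. If every source satisfies $\mathrm{HW}(\kappa)$ and every $n_k\ge Cq$, then $\operatorname{Err}\le C\sqrt{(\log L)/m}$ with probability at least $1-\delta$.*

*Proof.* Until the final step, constants depend only on $\kappa$. Bernstein's inequality and a $1/4$-net of the sphere show that, for $N\ge C_0p$,

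$$P\Big\{\lambda_{\min}\Big(\sum_{i\le N}\zeta_i\zeta_i^\intercal\Big)<N/2\Big\}\le2e^{-cN}. \tag{11}$$

Let $F^\circ$ and $G^\circ$ be the quantities in (8) with each $W_j$ replaced by $W_j+M_j$. We claim that, for any positive definite values of the fixed arguments,

$$\|G^\circ_{j,l}\|_{L^r}\le C\sqrt{r/n_j}\qquad\text{for }4\le r\le n_j^{1/6}. \tag{12}$$

Assume $l\ne j$. A common congruence of all matrices, including $A_0$, leaves $\psi=\psi_l$ unchanged, so we may take $M_j=I$. Put $S_N:=I+\sum_{i\le N}\zeta_i\zeta_i^\intercal$. By (11) and $S_N\succeq I$, the operator norm $\|S_N^{-1}\|$ has $L^r$ norm at most $C/N$ for $r\le\sqrt N$.

Write $D,D'$ for $D_\gamma,D_{\gamma'}$, where $\gamma'=\gamma-e_j+e_l$. At any $S\succ0$,

$$0\preceq D'\preceq D\preceq S^{-1},\qquad\operatorname{tr}(D-D')\le\|S^{-1}\|. \tag{13}$$

Here $D\preceq S^{-1}$ holds because $c_\gamma(S-xx^\intercal)\ge0$ whenever $x^\intercal S^{-1}x\le1$. The rest follows from (6) and Lemma 4.

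With the gradients evaluated at $S_{N-1}$, put

$$v:=(1+\zeta_N^\intercal D\zeta_N)^{-1},\qquad v':=(1+\zeta_N^\intercal D'\zeta_N)^{-1},\qquad Z:=(v'-v)/v.$$

Then

$$\psi(S_N)-\psi(S_{N-1})=\log(1+Z),\qquad0\le v'-v\le Z\le\zeta_N^\intercal(D-D')\zeta_N. \tag{14}$$

By (13) and $\mathrm{HW}(\kappa)$, the conditional $L^r$ norm of $Z$ given $S_{N-1}$ is at most $(1+\kappa r)\|S_{N-1}^{-1}\|$.

*Fluctuation.* The Doob martingale differences of $\psi(S_N)$ are

$$X_i=(\mathrm E_i-\mathrm E_{i-1})\big[\psi(S_N)-\psi(S_N-\zeta_i\zeta_i^\intercal)\big].$$

By (14) and exchangeability, $\|X_i\|_{L^r}\le Cr/N$ and $\|\mathrm E_{i-1}X_i^2\|_{L^{r/2}}\le C/N^2$. For $4\le r\le N^{1/6}$, Lemma 2 gives

$$\|\psi(S_N)-\mathrm E\psi(S_N)\|_{L^r}\le C\sqrt{r/N}+Cr^2N^{1/r-1}\le C\sqrt{r/N}. \tag{15}$$

*Mean.* We first bound the variance of $1/v$. For $x\ne0$, we have $c_\gamma(S+xx^\intercal)=c_\gamma(S)+x^\intercal J_\alpha(S)x$. Thus $D(S+xx^\intercal)$ is a convex combination of $D(S)$ and the gradient of $\log x^\intercal J_\alpha(S)x$. Applying (13) with $l=0$ and $a=x$ gives

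$$|\operatorname{tr}D(S+xx^\intercal)-\operatorname{tr}D(S)|\le\|S^{-1}\|.$$

The Efron–Stein inequality yields $\operatorname{Var}(\operatorname{tr}D(S_{N-1}))\le C/N$. Also $\mathrm E\|D(S_{N-1})\|_F^2\le Cp/N^2$ by (13). Together with $\mathrm{HW}(\kappa)$, these imply $\operatorname{Var}(1/v)\le C/N$.

Next, (6) applied at $S_N$ gives $v=1-\zeta_N^\intercal D(S_N)\zeta_N$, and likewise for $v'$. Exchangeability and the trace identity in (6) give

$$\mathrm Ev=1-\big(\gamma_j-\mathrm E\operatorname{tr}D(S_N)\big)/N,$$

and likewise for $v'$. By (13),

$$\mathrm Ev=\frac{N-\alpha_j}N+O(N^{-1}),\qquad\mathrm E(v'-v)=\frac1N+O(N^{-2}).$$

The variance bound implies

$$1=\mathrm Ev\,\mathrm E(1/v)+O(N^{-1/2}),\qquad \mathrm EZ=\mathrm E(v'-v)\,\mathrm E(1/v)+O(N^{-3/2}).$$

Since $\alpha_j\le N/2$ and $\mathrm EZ^2=O(N^{-2})$, it follows that

$$\mathrm E\log(1+Z)=\frac1{N-\alpha_j}+O(N^{-3/2}).$$

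The sequence $\mathrm E\psi(S_N/(N-\alpha_j))$ therefore has increments $O(N^{-3/2})$. By the strong law and (15), its limit is $\psi(I)$. Hence $|\mathrm EG^\circ_{j,l}|\le Cn_j^{-1/2}$, which with (15) proves (12).

*Union bound.* Take $r=\max\{4,\log(2dp^{d-1}/\delta)\}$. If the constant in the theorem is large enough, then $r\le n_j^{1/6}$ for all $j$, and $L=q+2$. By (8), (12), and Markov's inequality,

$$\max_{\alpha,k}|F^\circ_{\alpha,k}(\mathbf e)|\le Cd\sqrt{r/m}$$

with probability at least $1-\delta/2$. By (11), with probability at least $1-\delta/2$ we have $W_j\preceq W_j+M_j\preceq(1+2/n_j)W_j$ for all $j$. On that event, (7) gives $|F-F^\circ|\le2d/m$ for every $(\alpha,k)$. Apply Lemma 3. ∎

### 3.5 A matching lower bound

**Theorem 4** (lower bound). *For all $d\ge2$, $q\ge1$, and sample sizes with $m\ge1$, every estimator $\tilde{\mathcal P}$ satisfies*

$$\sup_{M_1,\dots,M_d\succ0}P\Big\{\operatorname{dist}(\tilde{\mathcal P},\mathcal P)>\frac1{12}\sqrt{\frac{\log L}m}\Big\}\ge\frac14,$$

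*where $\xi_k\sim N(0,M_k)$.*

*Proof.* Assume $n_1=q+m$. Put $h:=\min\{q,m\}$ and $\epsilon:=\sqrt{(\log L)/(5m)}\le1$. Let $\Theta\subset\mathbb R^{h+1}$ consist of the all-ones vector and the $h+1$ vectors obtained by raising one of its coordinates to $1+\epsilon$. Then $|\Theta|=L$.

*The models.* Fix $\Lambda,\sigma>0$, $\theta\in\Theta$, and $B\in\mathbb R^{(h+1)\times(q-h)}$. Each source draws $Z\in\mathbb R^{q-h}$ and $Y=(Y_0,\dots,Y_h)$ with mutually independent centered normal coordinates. In source 1, the coordinates of $Z$ have variance $1$ and $\operatorname{Var}Y_i=\theta_i\Lambda^i$. In every other source, they have variance $\sigma^2$ and $\operatorname{Var}Y_i=\Lambda^{-i}$. With $\tilde Y=Y+BZ$, set

$$R=\tilde Y_0,\qquad Q=(Z^\intercal,\tilde Y_0-\tilde Y_1,\dots,\tilde Y_0-\tilde Y_h).$$

As $x$ varies, $R-Qx$ ranges over all $\sum_iv_iY_i+w^\intercal Z$ with $\sum_iv_i=1$. The optimal $w$ is zero. So, whatever $B$ and $\sigma$ are,

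$$\frac1{\phi_\theta(s)}=\sum_{i=0}^h\frac1{s_1\theta_i\Lambda^i+(1-s_1)\Lambda^{-i}}.$$

If $s_1/(1-s_1)=\Lambda^{-2i}$, then $\phi_\theta(s)/\phi_{\theta'}(s)\to(1+\theta_i)/(1+\theta_i')$ as $\Lambda\to\infty$. Since $\log(1+\epsilon/2)>0.4\epsilon$, we can fix $\Lambda$ so that the $L$ Pareto sets are more than $0.4\epsilon$ apart.

*Testing between them.* Let $\theta$ be uniform on $\Theta$, and give $B$ independent $N(0,\tau^2)$ entries. First consider source 1 alone. Given its $n_1\times(q-h)$ matrix $\mathbf Z$, the data columns for $\tilde Y_0,\dots,\tilde Y_h$ are independent, with laws

$$N(0,\theta_i\Lambda^iI+\tau^2\mathbf Z\mathbf Z^\intercal).$$

Consider the Kullback–Leibler divergence from any of these models to the all-ones model. As $\tau\to\infty$, dominated convergence shows that only the $m+h\le2m$ zero eigenvalues of $\mathbf Z\mathbf Z^\intercal$ contribute. The limit is at most

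$$\tfrac12(m+h)\big(\epsilon-\log(1+\epsilon)\big)\le m\epsilon^2/2=0.1\log L.$$

Because $0.9-\log2/\log3>1/4$, Fano's inequality shows that the Bayes error for identifying $\theta$ exceeds $1/4$ for some finite $\tau$.

Fix this $\tau$, divide the other sources' $Z$ observations by $\sigma$, and let $\sigma\to0$. The joint law converges in total variation to one in which these sources are independent of $\theta$ and source 1. For small $\sigma$, the Bayes error based on all the data therefore still exceeds $1/4$.

An estimate within $0.2\epsilon$ of $\mathcal P$ identifies $\theta$, and $0.2/\sqrt5>1/12$. This proves the theorem. ∎

**Corollary 1.** *Fix $d$, and let $q,n_1,\dots,n_d$ vary arbitrarily. Some estimator of $\mathcal P$ is consistent in $\operatorname{dist}$, uniformly over nondegenerate centered normal sources, if and only if $\min_kn_k-q\to\infty$.*

*Proof.* Sufficiency follows from Theorem 2, since $L\le m+2$. Necessity follows from Theorem 4. When $m\le0$, the bound for $m=1$ applies, because an estimator may discard observations. ∎

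## 4 Simultaneous confidence regions

As in [9], we want every member of the region to be a possible Pareto set. Let $\mathcal Y_{1-\delta}$ be the collection of Pareto sets of those instances of (1) whose value functions $\phi'$ satisfy

$$\sup_{s\in\mathcal S}\big|\log(\hat\phi(s)/\phi'(s))\big|\le\eta_\delta.$$

For the decision space, fix a nonzero $b\in\mathbb R^q$ and define

$$\hat\sigma_s^2:=\hat\phi(s)\min_{u\in\mathbb R}\,(b,u)^\intercal\hat K(s)(b,u).$$

By (2), this estimates $\phi(s)\,b^\intercal H(s)^{-1}b$.

**Theorem 5.** *Let $\xi_k\sim N(0,M_k)$ for all $k$.*

1. *If $\eta_\delta\le1$, then $P\{\mathcal P\in\mathcal Y_{1-\delta}\}\ge1-\delta$, and $\mathcal Y_{1-\delta}$ has diameter at most $2\eta_\delta$. If $\delta<1/4$, no region with this coverage for all $M_1,\dots,M_d\succ0$ has diameter always below $\frac1{12}\sqrt{(\log L)/m}$.*
2. *If $\epsilon:=3(e^{\eta_{\delta/3}}-1)<1$, then with probability at least $1-\delta$,*

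$$|b^\intercal(\hat z_s-z_s)|\le\frac\epsilon{1-\epsilon}\,\hat\sigma_s\quad\text{for all }s\in\mathcal S.$$

*Proof.* In Part 1, the coverage and diameter follow from Theorem 2 and (3). For the last assertion, use any member of the region as the estimator in Theorem 4.

For Part 2, let $\Pi$ be the span of $(b,0)$ and $\mathbf e$. For each $\alpha$, choose a $J_\alpha(M)$-orthonormal basis $a_1,a_2$ of $\Pi$, and put $a_3=(a_1+a_2)/\sqrt2$. Apply Theorem 2 three times at level $\delta/3$. With probability at least $1-\delta$, each quadratic form

$$a\mapsto\big(e^{-F_{\alpha,k}(a)}-1\big)\,a^\intercal J_\alpha(M)a$$

is at most $\epsilon/3$ in absolute value at $a_1,a_2,a_3$. In the basis $a_1,a_2$, its diagonal entries are then bounded by $\epsilon/3$ and its off-diagonal entry by $2\epsilon/3$. Hence $|e^{-F_{\alpha,k}(a)}-1|\le\epsilon$ for all nonzero $a\in\Pi$. By Lemma 3,

$$|a^\intercal(\hat K(s)-M(s)^{-1})a|\le\epsilon\,a^\intercal M(s)^{-1}a\qquad(a\in\Pi,\ s\in\mathcal S). \tag{16}$$

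The vector $\hat a=(b,b^\intercal\hat z_s)$ satisfies $\hat a^\intercal\hat K(s)\mathbf e=0$, so it attains the minimum defining $\hat\sigma_s$. By (2), $\hat a^\intercal M(s)^{-1}\mathbf e=b^\intercal(\hat z_s-z_s)/\phi(s)$. Since (16) is an operator norm bound on $\Pi$,

$$|b^\intercal(\hat z_s-z_s)|\le\epsilon\sqrt{\phi(s)\,\hat a^\intercal M(s)^{-1}\hat a}\le\epsilon\sqrt{\frac{1+\epsilon}{1-\epsilon}}\;\hat\sigma_s\le\frac{\epsilon}{1-\epsilon}\,\hat\sigma_s.\qquad∎$$

## 5 Illustrative example

Take $d=2$. Let $E_i$ be the $i$th elementary symmetric function of the eigenvalues of $W_1^{-1}W_2$. Define $E_i'$ in the same way from the leading $q\times q$ blocks of $W_1$ and $W_2$. If $\mathrm{RSS}_1$ is the residual sum of squares of source 1 alone, then (4) gives

$$\hat\phi(s)=\mathrm{RSS}_1\,\frac{\sum_{i=0}^{q+1}E_i\,s_1^{q+1-i}s_2^i/(n)_{(q+1-i,\,i)}}{\sum_{i=0}^{q}E_i'\,s_1^{q-i}s_2^i/(n)_{(q-i,\,i)}}.$$

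Two generalized eigenvalue computations thus determine the whole estimate. At $s=(1,0)$ it equals the classical $\mathrm{RSS}_1/(n_1-q)$.

To see why rescaling fails, let both sources have the same centered normal law, with $n_1=n_2=2q$. At a vertex of $\mathcal S$, the plug-in value divided by $\phi$ is distributed as $\chi^2_q/(2q)$. At the center it is distributed as $\chi^2_{3q}/(4q)$. As $q\to\infty$, the ratios of estimated to true values have the following limits in probability.

| Estimator | $s=(1,0)$ or $(0,1)$ | $s=(\frac12,\frac12)$ |
|---|---|---|
| Plug-in, using $W_k/n_k$ | $1/2$ | $3/4$ |
| Rescaled, using $W_k/(n_k-q)$ | $1$ | $3/2$ |
| Corrected, using (4) | $1$ | $1$ |

Consistency at the vertices forces the scaling in the second row, which then fails at the center.

For $q=10^4$ and $n_1=n_2=2\times10^4$, formula (9) gives $\eta_{0.05}<0.28$. This radius is valid for every pair of nondegenerate centered normal sources. For each such pair, the plug-in error at a vertex is concentrated near $\log2\approx0.69$.

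## 6 Concluding remarks

The multiobjective analogue of dividing by $n-q$ is to consider every allocation $\alpha$ of the $q$ fitted degrees of freedom, and to leave source $j$ with $n_j-\alpha_j$ of its own. For a fixed number of independent centered normal sources, this recovers the Pareto set at the optimal rate, even when no accurate model can be fitted.

Our confidence regions are conservative rather than asymptotically exact, and we have not determined the optimal dependence on $d$. Dependent sources, and non-normal sources with $n_k/q$ close to one, remain to be treated.
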